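\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\fpl}{\texttt{FPL}}
\newcommand{\fplgr}{\texttt{FPL+GR}}
\newcommand{\fplsd}{\texttt{FPL+SD}}
\newcommand{\ewa}{\texttt{EWA}}

\title{No Exponential Weights Without the Weights:\\
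The Price of Oracle Efficiency in Online Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential weighting guarantees a regret of order $\sqrt{T\log N}$ on any set of $N$ actions with bounded losses. We ask how much of this guarantee survives when the actions lie in $\real^d$, the losses are linear, and the set is accessed through a linear optimization oracle. We show that the best regret attainable with polynomially many oracle calls is $\min\{T,(d\log N)^{1/4}\sqrt T\}$, up to universal constants, for all $\log N$ between a polylogarithm of $dT$ and $d/2$. This rate is attained by Follow-the-Perturbed-Leader (\fpl). Our main contribution is the lower bound, which holds for combinatorial decision sets, for losses supported on a single coordinate, and for learners with unlimited computation and far more than polynomially many calls. Thus no efficient reduction from online learning to offline optimization matches exponential weights, and none improves on \fpl\ by more than a constant factor in the worst case. We obtain the same conclusion for semi-bandits with $\ell_1$-bounded losses, and nearly tight lower bounds for smoothed online classification. Finally, if one-way permutations exist, a polynomial gap remains for explicitly described sets over which linear optimization takes polynomial time.
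\end{abstract}

\noindent\textbf{Keywords:} online learning, combinatorial optimization, oracle efficiency, follow the perturbed leader, semi-bandit feedback, lower bounds

\section{Introduction}

Two methods are at the center of online learning with large structured decision sets. The Exponentially Weighted Average forecaster (\ewa) has regret $O(\sqrt{T\log N})$ on any set of $N$ actions with bounded losses, but running it amounts to solving a weighted counting problem. Follow-the-Perturbed-Leader (\fpl) only has to optimize linear functions, which is often easy when counting is hard. \citet{NB16} proved that \fpl\ matches the worst-case bounds of \ewa\ when these are expressed through the dimension and the size of the actions. They also pointed to a broader question: which trade-offs between efficiency and regret are inherent in online combinatorial optimization?

In this paper we determine this trade-off for the guarantee $\sqrt{T\log N}$ itself. Efficiency turns out to cost a polynomial factor, and \fpl\ pays no more than is necessary. We first fix the model, then review what was known and summarize what we prove.

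\subsection{Online Optimization with an Oracle}

The decision set is a finite set $\Sw\subset\real^d$ with $|\Sw|\le N$, where $N\ge2$. We call it \emph{combinatorial} if $\Sw\subseteq\{0,1\}^d$, and then $m$ denotes an upper bound on $\|v\|_1$ for $v\in\Sw$. The learner knows these parameters and the horizon $T$, but its only access to $\Sw$ is an \emph{oracle}. Given any $\theta\in\real^d$, the oracle returns the lexicographically first maximizer of $\theta\tr v$ over $\Sw$. A \emph{$Q$-call learner} is a randomized strategy that makes at most $Q$ oracle calls in the whole game. Its computation is otherwise unrestricted. Figure~\ref{fig:protocol} shows the protocol.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{.92\textwidth}
\textbf{Known to the learner:} $d$, $m$, $N$, $T$. \textbf{In each round $t=1,\dots,T$:}
\begin{enumerate}\itemsep0pt
\item The environment fixes $\ell_t\in\real^d$, possibly depending on earlier rounds.
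\item The learner makes some oracle calls and then picks $V_t\in\Sw$.
\item The learner incurs the loss $V_t\tr\ell_t$.
\item The learner sees $\ell_t$ (\emph{full information}), or the entries $\ell_{t,i}$ with $V_{t,i}=1$ (\emph{semi-bandit feedback}).
\end{enumerate}
\end{minipage}}
\caption{Online linear optimization with oracle access to the decision set.}
\label{fig:protocol}
\end{figure}

Throughout, the losses are \emph{normalized}: $|v\tr\ell_t|\le1$ for all $v\in\Sw$. Performance is measured by the expected regret
\[
\hR_T=\max_{v\in\Sw}\E\Big[\sum_{t=1}^T(V_t-v)\tr\ell_t\Big].
\]
Our upper bounds allow adaptive environments, and our lower bounds use oblivious ones. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $h(\W,\theta)=\max_{w\in\W}\theta\tr w$ is the support function of a set $\W$.

\subsection{Related Work}

\fpl\ goes back to \citet{Han57}, and \citet{KV05} turned it into a general reduction to offline optimization. For losses ranging over all of $[0,1]^d$, the minimax rates in terms of $d$ and $m$ are attained by mirror descent \citep{KWK10,ABL14}. In that setting \citet{NB16} matched the bounds of \ewa\ with \fpl, under both full information and semi-bandit feedback. \citet{Wei26} recently obtained $\sqrt T$ regret for \fpl\ under full bandit feedback. None of these bounds improves when $\Sw$ has few elements.

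Normalized losses are the standard assumption in online linear optimization over general sets \citep{DHK08}. Under this assumption, \citet{FMJRF25} showed that \ewa\ is within a factor $\sqrt{\log d}$ of optimal on every combinatorial set, so $\sqrt{T\log N}$ is the natural benchmark. \citet{NTF27} study when Gaussian \fpl\ reaches it. For combinatorial sets whose actions have equal size, they show that it does so up to logarithms if the actions are well separated, and in general after a non-constructive change of representation. Our lower bound shows that no method using few calls to the oracle for $\Sw$ can reach the benchmark on all such sets.

Binary classification on a known domain of $m$ points is the special case in which each loss vector has a single nonzero entry. The oracle then performs weighted empirical risk minimization. Here a fourth root of the domain size appears in the upper bounds of \citet{KK05} and \citet{SKS16}. \citet{HHSY22} proved the bound $O((m\nu)^{1/4}\sqrt T)$ for classes of VC dimension $\nu$. Our upper bounds extend this rate, with $\log N$ in place of $\nu$, to general linear losses. They are the simpler half of the paper.

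The closest lower bound is due to \citet{HK16}, who showed that competing with $N$ arbitrary experts takes time about $\sqrt N$ even with an optimization oracle. Written as a linear problem, their instance has dimension of order $N$. It therefore places no constraint on learners that are polynomial in the dimension. The same limitation applies to its adaptations to smoothed learning \citep{HHSY22,BDGR22}. The difficulty in our setting is that the learner can afford to probe every coordinate many times.

We use several known ideas. The entropy description of random sign polytopes in Lemma~\ref{lem:mask} is that of \citet{DFM92}. Chains of secrets that have to be discovered in order are common in oracle lower bounds \citep{Nem94}. Turning $n$ unpredictable labels into regret $\sqrt{nT}$ is standard \citep{BPS09}. Gaussian perturbations were analyzed by \citet{ALTS14}, and we tune their covariance with the ellipsoid-rounding steps of \citet{Kha96} and \citet{KY05}. Designs of small Gaussian width were computed with oracles by \citet{KJKJ20} for pure exploration. Our cryptographic result is in the spirit of the separation of PAC and mistake-bound learning by \citet{Blu94}, and uses the generator of \citet{BM84}.

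\subsection{Our Results}

We prove the following:
\begin{itemize}\itemsep1pt
\item a lower bound of $\Omega(\min\{T,(m\log N)^{1/4}\sqrt T\})$ on combinatorial sets with $d=2m$, for every learner that makes at most $N^{c/\log^3m}/(8m)$ calls, where $c>0$ is a universal constant (Theorem~\ref{thm:lower});
\item an upper bound of $O((d\log N)^{1/4}\sqrt T)$ for every finite $\Sw\subset\real^d$, with one call per round after a short preprocessing phase (Theorem~\ref{thm:gauss});
\item upper bounds of $O((m\log N)^{1/4}\sqrt T)$ for the algorithms of \citet{NB16} with centered perturbations, including one for semi-bandit feedback (Theorem~\ref{thm:exp});
\item a lower bound of $d^{\Omega(1)}\sqrt T$ for polynomial-time learners that receive a complete description of a set of $O(d^2)$ actions, assuming one-way permutations (Theorem~\ref{thm:crypto}).
\end{itemize}
For example, let $\log N=\log^5m$. The average regret of \ewa\ is then small after polylogarithmically many rounds, whereas every learner with polynomially many calls can be forced to suffer linear regret for $\sqrt m$ rounds. Table~\ref{tab:rates} collects the rates. They concern normalized losses, and do not bear on the factor $\sqrt m$ between the known bounds for \fpl\ and mirror descent when losses range over all of $[0,1]^d$.

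\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & \ewa & Best with $\mathrm{poly}(d,T)$ calls\\ \hline
Full information, $\Sw\subset\real^d$ & $\sqrt{T\log N}$ & $(d\log N)^{1/4}\sqrt T$\\
Full information, combinatorial, $\ell_t\ge0$ & $\sqrt{T\log N}$ & $(m\log N)^{1/4}\sqrt T$\\
Semi-bandit, $\ell_t\ge0$, $\|\ell_t\|_1\le1$ & $\sqrt{T\log N}$ & $(m\log N)^{1/4}\sqrt T$
\end{tabular}
\caption{Worst-case regret up to constant factors, in the range of Theorem~\ref{thm:lower} and truncated at $T$. Each entry of the last column is both an upper and a lower bound.}
\label{tab:rates}
\end{table}

\section{Masking}\label{sec:masking}

This section explains the idea behind the lower bound. It is convenient to work with sign vectors and to pass to $\{0,1\}$-vectors at the end.

Suppose the learner has to guess $n$ random bits one after another. If all $2^n$ strings are actions, the task is hard, but $\log N$ is of order $n$. We would like to keep only the actions that follow the correct string up to some point, since there are few of those. However, the oracle would then reveal the correct string. To prevent this, we attach to every prefix a small set of actions, a \emph{mask}, which beats all continuations of that prefix on every query the learner is likely to make.

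A small set can beat a larger one if the larger one varies only in secret coordinates. We arrange this with the following random affine map.

\medskip
\noindent\fbox{\begin{minipage}{.96\textwidth}
\textbf{Random embedding} $\Phi:\cube^s\to\cube^{[s]\times\{1,2\}}$
\begin{enumerate}\itemsep0pt
\item For each $c\in[s]$, draw $\pi_c\in\{1,2\}$ and $\varepsilon_c,\varepsilon'_c\in\cube$ uniformly and independently.
\item Set $\Phi(w)_{c,a}=\varepsilon_cw_c$ if $a=\pi_c$, and $\Phi(w)_{c,a}=\varepsilon'_c$ otherwise.
\end{enumerate}
\end{minipage}}
\medskip

An informal calculation shows what to expect. For a well-spread unit vector $\theta$, the best of $e^L$ random sign vectors has value about $\sqrt{2L}$. Now take a set $\W$ of $e^{2L}$ vectors. The elements of $\Phi(\W)$ differ only in a random half of the coordinates, on which $\theta$ has norm about $1/\sqrt2$. So the best of them has value at most about $\sqrt{4L}/\sqrt2=\sqrt{2L}$. In other words, \emph{one mask can hide the product of two masks of nearly its own size}. Each use of this step doubles the number of hidden bits and quadruples the dimension. In dimension $m$ we can thus hide about $\sqrt{mL}$ bits behind masks of size $e^L$.

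The formal argument has to cover every $\theta$, including sparse ones. It also cannot lose a constant factor in $L$, because the step is repeated many times. Both requirements are met by defining masks through the relative entropy of a sign with mean $z$,
\[
I(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.
\]
For a vector $x$ we write $I(x)=\sum_cI(x_c)$. A set $\M\subseteq\cube^s$ is a \emph{mask of radius $R$} if its convex hull contains every $x\in[-1,1]^s$ with $I(x)\le R^2$.

\section{A Hard Decision Set and an Optimal Algorithm}\label{sec:main}

We begin with the hard set. Fix integers $k,A\ge1$ and $r\ge0$, and a number $\lambda>0$. Let $\M_0=\cube^k$. For $j=1,\dots,r$, let $\M_j\subseteq\cube^{4^jk}$ be a smallest mask of radius
\begin{equation}\label{eq:radius}
\sqrt{\log|\M_{j-1}|}+3\sqrt\lambda .
\end{equation}
These sets are deterministic, and the learner may know them.

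Take $A$ complete binary trees of height $r$, and number their $J=A2^r$ leaves from left to right. Give each leaf $i$ a uniformly random label $y_i\in\cube^k$. Give each node $u$ of height $j\ge1$ a random embedding $\Phi_u$ from dimension $2\cdot4^{j-1}k$ to dimension $4^jk$. All these choices are independent. A node is \emph{closed at stage $i$} if every leaf in its subtree has a number larger than $i$. For a node $u$ of height $j$, with children $u',u''$ if $j\ge1$, define
\[
\X_i(u)=\begin{cases}
\{y_u\}&\text{if $u$ is a leaf and $u<i$,}\\
\M_j&\text{if $u$ is the leaf $i$ or is closed at stage $i$,}\\
\Phi_u\big(\X_i(u')\times\X_i(u'')\big)&\text{otherwise.}
\end{cases}
\]
Let $\X_i$ be the product of the sets $\X_i(u)$ over the $A$ roots. The hard set is
\[
\X=\X_1\cup\dots\cup\X_J\subseteq\cube^{A4^rk}.
\]
In $\X_i$, the earlier leaves carry their correct labels, leaf $i$ is free, and everything later is replaced by masks.

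We now turn to the algorithms. Write $L_t=\sum_{s\le t}\ell_s$. In round $t$, \fpl\ draws a fresh perturbation $Z_t$ and plays
\begin{equation}\label{eq:fpl}
V_t=\arg\max_{v\in\Sw}\ v\tr(Z_t-\eta L_{t-1}).
\end{equation}
For general sets we take $Z_t\sim\mathcal N(0,\Sigma^{-1})$, where $\Sigma$ is the second-moment matrix of a distribution on $\Sw$. One would like $v\tr\Sigma^{-1}v=O(d)$ for all actions, but checking this requires maximizing a quadratic function. It is enough to enforce the inequality for the oracle's answer to a typical Gaussian query. Figure~\ref{fig:alg} gives the resulting method, \fpl\ with a Sampled Design (\fplsd). We assume that $\Sw$ spans $\real^d$; otherwise $O(d)$ calls identify its span, and we work there.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{.94\textwidth}
Let $\mathrm{top}(\theta)$ be an action maximizing $|\theta\tr v|$, found with two calls.
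\begin{enumerate}\itemsep1pt
\item For $i=1,\dots,d$, pick $\theta_i\ne0$ orthogonal to $b_1,\dots,b_{i-1}$ and let $b_i=\mathrm{top}(\theta_i)$. Set $\Sigma=\frac1d\sum_ib_ib_i\tr$.
\item Draw a standard Gaussian vector $g$ and let $v=\mathrm{top}(\Sigma^{-1/2}g)$. If $v\tr\Sigma^{-1}v>4d$, replace $\Sigma$ by $(d\Sigma+vv\tr)/(d+1)$. Repeat until $\lceil4\log(3d^2T)\rceil$ consecutive draws cause no update.
\item In each round, play \eqref{eq:fpl} with $Z_t\sim\mathcal N(0,\Sigma^{-1})$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm \fplsd.}
\label{fig:alg}
\end{figure}

For combinatorial sets and nonnegative losses, no preprocessing is needed. We use \emph{centered exponential} perturbations, for which the variables $Z_{t,i}+1$ are independent standard exponentials. Under semi-bandit feedback, $\ell_t$ is replaced by the Geometric Resampling estimate $\hl_{t,i}=K_{t,i}V_{t,i}\ell_{t,i}$ of \citet{NB16}. Here $K_{t,i}$ is the number of independent copies of $V_t$ drawn until one contains $i$, truncated at $M$. When all actions have the same size, centering has no effect and this is exactly their algorithm \fplgr.

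\subsection{Performance Guarantees}

Our main result is the following. The proofs are in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $T,Q\ge1$, and suppose that
\[
400\lceil\log_2m\rceil^3\log(8Qm)\le\log N\le m .
\]
For every $Q$-call learner with full information, there are a set $\Sw\subseteq\{0,1\}^{2m}$ of at most $N$ actions, each with $m$ ones, and an oblivious environment whose loss vectors are standard basis vectors, such that
\[
\hR_T\ge\frac1{140}\min\Big\{T,\ (m\log N)^{1/4}\sqrt T\Big\}.
\]
\end{theorem}

The next two theorems show that this bound is tight.

\begin{theorem}\label{thm:gauss}
Let $\Sw\subset\real^d$, $w=29\sqrt{d\log(2N)}$ and $\eta=\sqrt{w/T}$. Under full information, \fplsd\ satisfies
\[
\hR_T\le11\big(d\log(2N)\big)^{1/4}\sqrt T+2 .
\]
\end{theorem}

\begin{theorem}\label{thm:exp}
Let $\Sw$ be combinatorial with $\log N\le m$, let the losses be nonnegative, and use centered exponential perturbations. Under full information, \fpl\ satisfies
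\[
\hR_T\le\frac{3\sqrt{m\log N}}\eta+\eta\sum_{t=1}^T\E[V_t\tr\ell_t].
\]
Under semi-bandit feedback with $\|\ell_t\|_1\le1$, \fplgr\ satisfies
\[
\hR_T\le\frac{3\sqrt{m\log N}}\eta+2\eta T+\frac T{eM}.
\]
For $\eta=(m\log N)^{1/4}/\sqrt T$ and $M=\lceil\sqrt T\rceil$, both bounds are $O((m\log N)^{1/4}\sqrt T)$.
\end{theorem}

\subsection{Number of Oracle Calls}

\fpl\ makes $T$ calls, and \fplgr\ makes at most $(M+1)T$. The preprocessing of \fplsd\ adds little.

\begin{proposition}\label{prop:calls}
\fplsd\ updates $\Sigma$ at most $2d\log d$ times. It therefore makes $T+O(d\log(2d)\log(2dT))$ calls and polynomially many arithmetic operations.
\end{proposition}
\begin{proof}
Let $\Theta$ and $B$ have columns $\theta_i$ and $b_i$. The matrix $\Theta\tr B$ is triangular, with diagonal entries of absolute value $a_i=\max_v|\theta_i\tr v|>0$. Every $\Sigma$ formed by the algorithm is a convex combination of matrices $vv\tr$ with $v\in\Sw$. By Hadamard's inequality,
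\[
\det(\Theta\tr\Sigma\Theta)\le\prod_ia_i^2=\det(\Theta\tr B)^2 .
\]
Hence $\det\Sigma\le\det(B)^2$, which is $d^d$ times the initial determinant. An update multiplies the determinant by $(\frac d{d+1})^d(1+v\tr\Sigma^{-1}v/d)>5/e>e^{1/2}$.
\end{proof}

Some restriction on $Q$ in Theorem~\ref{thm:lower} is necessary. Large weights let the learner fix coordinates, so $O(dN)$ calls suffice to list a combinatorial set and then run \ewa. The theorem says that $N^{c/\log^3m}/(8m)$ calls are still no better, up to a constant factor, than one call per round.

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:props} establishes the properties of masks. Section~\ref{sec:prediction} uses them to prove a lower bound for a prediction game, from which Theorem~\ref{thm:lower} follows in Section~\ref{sec:lowerproof}. The upper bounds are proved in Section~\ref{sec:upperproof}.

\subsection{Properties of Masks}\label{sec:props}

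We use that $z^2/2\le I(z)\le\log2$ on $[-1,1]$. We also use that $\sqrt I$ is convex there. Indeed, by the power series, $\sqrt{I(z)}$ is the Euclidean norm of a sequence of nonnegative convex functions of $z$.

The first lemma says that small masks exist. Its proof is in Appendix~\ref{app:mask}.

\begin{lemma}\label{lem:mask}
For all $s\ge2$ and $R\ge0$, there is a mask $\M\subseteq\cube^s$ of radius $R$ with $\sqrt{\log|\M|}\le R+3\sqrt{\log(2s)}$.
\end{lemma}

The second lemma makes the calculation of Section~\ref{sec:masking} rigorous for every query.

\begin{lemma}\label{lem:hide}
Let $\W\subseteq\cube^s$ be nonempty, let $\Phi$ be a random embedding, and let $\M\subseteq\cube^{2s}$ be a mask of radius $\sqrt{\frac12\log|\W|}+3\sqrt\lambda$. For every fixed $\theta\in\real^{2s}$,
\[
\Prob\big[h(\Phi(\W),\theta)>h(\M,\theta)\big]\le e^{-\lambda}.
\]
\end{lemma}
\begin{proof}
Suppose that the event has probability larger than $e^{-\lambda}$. Let $\Prob'$ and $\E'$ denote conditioning on it. Choose $w\in\W$, as a function of $\Phi$, to maximize $\theta\tr\Phi(w)$, and let $x=\E'[\Phi(w)]$. Then $\theta\tr x>h(\M,\theta)$. We will reach a contradiction by showing that $x$ lies in the convex hull of $\M$.

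Put $\zeta_c=\varepsilon_cw_c$. Under $\Prob'$, each value of $(\pi,\varepsilon')$ has probability at most $e^\lambda4^{-s}$. By a union bound over $w$, each value of $(\pi,\zeta)$ has probability at most $e^\lambda|\W|4^{-s}$. So the relative entropies of these two pairs with respect to the uniform law are at most $\lambda$ and $\lambda+\log|\W|$. For $c\in[s]$ and $a\in\{1,2\}$, define
\[
p_{ca}=\Prob'[\pi_c=a],\qquad z_{ca}=\E'[\zeta_c\mid\pi_c=a],\qquad b_{ca}=\E'[\varepsilon'_c\mid\pi_c\ne a],
\]
where a conditional mean given a null event is taken to be zero. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Applying the chain rule to each pair $(\pi_c,\zeta_c)$ and $(\pi_c,\varepsilon'_c)$, we obtain
\begin{equation}\label{eq:entropy}
\sum_{c,a}p_{ca}I(z_{ca})\le\lambda+\log|\W|,\qquad
\sum_cI(2p_{c1}-1)+\sum_{c,a}(1-p_{ca})I(b_{ca})\le\lambda .
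\end{equation}
In particular, $\sum_{c,a}(p_{ca}-\frac12)_+^2=\sum_c(p_{c1}-\frac12)^2\le\lambda/2$.

By the definition of $\Phi$, we have $x_{ca}=p_{ca}z_{ca}+(1-p_{ca})b_{ca}$. Also, $p\le\sqrt{p/2}+(p-\frac12)_+$ for all $p\in[0,1]$. Since $\sqrt I$ is convex and bounded by one,
\begin{align*}
\sqrt{I(x_{ca})}&\le p_{ca}\sqrt{I(z_{ca})}+(1-p_{ca})\sqrt{I(b_{ca})}\\
&\le\sqrt{\tfrac12p_{ca}I(z_{ca})}+\big(p_{ca}-\tfrac12\big)_++\sqrt{(1-p_{ca})I(b_{ca})}.
\end{align*}
The triangle inequality for the Euclidean norm and \eqref{eq:entropy} now give
\[
\sqrt{I(x)}\le\sqrt{\frac{\lambda+\log|\W|}2}+\sqrt{\frac\lambda2}+\sqrt\lambda\le\sqrt{\tfrac12\log|\W|}+3\sqrt\lambda .
\]
Thus $x$ lies in the convex hull of $\M$.
\end{proof}

We now apply this throughout the forest. Let $\G_i$ be generated by the labels, the embeddings of the nodes that are not closed at stage $i$, and any external randomness independent of all labels and embeddings.

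\begin{lemma}\label{lem:forest}
If $\theta$ is $\G_i$-measurable, then
\[
\Prob\big[h(\X_{i'},\theta)>h(\X_i,\theta)\text{ for some }i'>i\ \big|\ \G_i\big]\le Je^{-\lambda}.
\]
\end{lemma}
\begin{proof}
For a root $u$, let $\theta_u$ be the corresponding block of $\theta$. Since $\Phi_u$ is affine, we can pass the query down the tree through the identity
\[
\theta_u\tr\Phi_u(z',z'')=\theta_{u'}\tr z'+\theta_{u''}\tr z''+\text{constant}.
\]
The vector $\theta_u$ depends only on $\theta$ and the embeddings of the proper ancestors of $u$. If $u$ has height $j\ge1$ and is closed at stage $i$, then $\Phi_u$ is independent of these and of $\G_i$. By \eqref{eq:radius} and Lemma~\ref{lem:hide}, the inequality
\begin{equation}\label{eq:good}
h\big(\Phi_u(\M_{j-1}\times\M_{j-1}),\theta_u\big)\le h(\M_j,\theta_u)
\end{equation}
fails with conditional probability at most $e^{-\lambda}$. There are fewer than $J$ such nodes. Assume that \eqref{eq:good} holds for all of them.

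Fix $i'>i$. We show by induction on the height that $h(\X_{i'}(u),\theta_u)\le h(\X_i(u),\theta_u)$ for every $u$. For a leaf, this follows from $\X_{i'}(u)\subseteq\X_i(u)$. For an internal node that is closed at stage $i'$, the two sets are equal. For any other internal node, the induction hypothesis gives
\[
h(\X_{i'}(u),\theta_u)\le h\big(\Phi_u(\X_i(u')\times\X_i(u'')),\theta_u\big).
\]
If $u$ is not closed at stage $i$, the right-hand side equals $h(\X_i(u),\theta_u)$. If $u$ is closed at stage $i$, then so are its children, and \eqref{eq:good} applies. Summing over the roots finishes the proof.
\end{proof}

\subsection{A Lower Bound for Binary Prediction}\label{sec:prediction}

Consider the following game for a class $\X\subseteq\cube^m$ accessed through its oracle. In each round the learner sees a point in $[m]$, predicts a number $\hat y_t\in[-1,1]$, and then sees a label $Y_t\in\cube$. Its loss is $(1-\hat y_tY_t)/2$. A vector $x\in\X$ predicts its own entry at the given point.

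\begin{proposition}\label{prop:prediction}
Let $m=A4^rk$, $n=A2^rk$ and $\lambda=\log(8Qm)$, and suppose that $k\ge36r^2\lambda$. For every $Q$-call learner and every $T$, there are a class $\X\subseteq\cube^m$ with $\log|\X|\le5(A+r)k$ and an oblivious environment such that the expected regret is at least $\frac1{46}\min\{T,\sqrt{nT}\}$. In each round, the environment draws its point uniformly from a set of $k$ points.
\end{proposition}
\begin{proof}
We use the random class $\X$ of Section~\ref{sec:main}.

\emph{Size of the class.} Since $\lambda\ge\log(2m)$, Lemma~\ref{lem:mask} gives $\sqrt{\log|\M_j|}\le\sqrt{\log|\M_{j-1}|}+6\sqrt\lambda$. Hence $\log|\M_j|\le(\sqrt k+6r\sqrt\lambda)^2\le4k$ for all $j$. Each $\X_i$ is the image of a product of at most $A+r$ masks: one at leaf $i$, at most $r$ at siblings of nodes on its path to the root, and at most $A-1$ at other roots. Therefore
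\[
\log|\X|\le\log J+4(A+r)k\le5(A+r)k .
\]

\emph{The environment.} The embeddings above leaf $i$ carry its coordinate $c\in[k]$ to a position $\pos(i,c)\in[m]$ and multiply it by a sign $\sgn(i,c)$. The $k$ positions are distinct. The set $\X_J$ contains the vector $x^*$ obtained by giving every leaf its own label, and
\[
x^*_{\pos(i,c)}=\sgn(i,c)\,y_{i,c}.
\]
Let $\tau=\lceil T/n\rceil$ and $\beta=1/(4\sqrt\tau)$. Divide time into $J$ stages of $k\tau$ rounds, stopping at round $T$. In round $t$ of stage $i$, use fresh randomness to draw $c_t$ uniformly from $[k]$ and then a sign $\xi_t$ with mean $\beta y_{i,c_t}$. Present the point $\pos(i,c_t)$ with the label $Y_t=\sgn(i,c_t)\xi_t$. Writing $\alpha_t=\sgn(i,c_t)\hat y_t$, the expected regret of this round against $x^*$ is
\begin{equation}\label{eq:round}
\frac\beta2\big(1-\E[y_{i,c_t}\alpha_t]\big).
\end{equation}

\emph{A restricted run.} We may assume that every query takes distinct values on $\cube^m$, because lexicographic tie-breaking is equivalent to a small perturbation that depends only on the query. Run the learner a second time with the same randomness, but answer each call made during stage $i$ by maximizing over $\X_1\cup\dots\cup\X_i$ only. If the answers become inconsistent, let the learner stop calling and predict zero.

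The restricted run up to the end of stage $i$ is $\G_i$-measurable. By Lemma~\ref{lem:forest}, each of its answers differs from that of the true oracle with probability at most $Je^{-\lambda}$. The two runs coincide until the first such difference. Hence they are identical with probability at least $1-QJe^{-\lambda}\ge7/8$.

\emph{Guessing the labels.} The sets $\X_1,\dots,\X_i$ do not depend on $y_i$. So, during stage $i$ of the restricted run, the learner depends on $y_i$ only through the signs $\xi_s$. Fix a round $t$ of this stage. Condition on $c_t=c$, the embeddings, the learner's randomness, the earlier stages, and all label bits except $y_{i,c}$. This bit is still uniform. Flipping it changes the law of each earlier pair $(c_s,\xi_s)$ of the stage by a relative entropy of
\[
\frac\beta k\log\frac{1+\beta}{1-\beta}\le\frac{4\beta^2}k .
\]
There are fewer than $k\tau$ such pairs, so the total is at most $1/4$. By Pinsker's inequality, $\E[y_{i,c_t}\alpha_t]\le\sqrt{1/8}<1/2$ in the restricted run.

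In the true run, this expectation is therefore at most $1/2+2/8=3/4$. By \eqref{eq:round}, the expected regret is at least
\[
\frac{T\beta}8=\frac T{32\sqrt\tau}\ge\frac1{46}\min\{T,\sqrt{nT}\},
\]
since $\tau\le2\max\{1,T/n\}$. Some fixed choice of the embeddings and labels achieves this average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

Let $A=\lceil\log_2m\rceil$ and $k=\lfloor(\log N)/(10A)\rfloor$. The assumption of the theorem gives
\[
k\ge36A^2\log(8Qm)\qquad\text{and}\qquad\frac{\log N}{20}\le Ak\le m .
\]
Let $r$ be the largest integer with $m'=A4^rk\le m$. Then $0\le r\le A$ and $m'>m/4$. Proposition~\ref{prop:prediction} applies in dimension $m'$, with $\log|\X|\le10Ak\le\log N$ and
\[
n=\sqrt{Ak\cdot m'}\ge\sqrt{(m\log N)/80}.
\]
Pad the vectors of $\X$ with ones to length $m$, and let
\[
\Sw=\Big\{\Big(\frac{\mathbf1+x}2,\frac{\mathbf1-x}2\Big):x\in\X\Big\}\subseteq\{0,1\}^{2m}.
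\]
A call to the oracle for $\Sw$ is simulated by one call to the oracle for $\X$. A point $p$ with label $+1$ corresponds to the loss vector $e_{m+p}$, and with label $-1$ to $e_p$. A learner for $\Sw$ thus gives a prediction strategy $\hat y_t=V_{t,p}-V_{t,m+p}$ with the same regret and the same number of calls. The theorem follows since $46\cdot80^{1/4}<140$. \qed

\subsection{Proofs of Theorems~\ref{thm:gauss} and~\ref{thm:exp}}\label{sec:upperproof}

Let $Z$ be a mean-zero perturbation, let $p_t$ be the law of the action \eqref{eq:fpl} given $L_{t-1}$, and let $q_t$ be its mean. The be-the-leader inequality \citep[Lemma~3.1]{CBL06}, averaged over $Z$, states that for every sequence of vectors $\ell_t$ and every $v\in\Sw$,
\begin{equation}\label{eq:btl}
\sum_{t=1}^T(q_t-v)\tr\ell_t\le\frac{\E\,h(\Sw,Z)}\eta+\sum_{t=1}^T(q_t-q_{t+1})\tr\ell_t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
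Call $\Sigma$ \emph{stable} if a draw in step~2 causes an update with probability at most $1/4$. By Proposition~\ref{prop:calls}, the algorithm visits at most $3d^2$ matrices. So it stops at an unstable one with probability at most $3d^2(3/4)^{4\log(3d^2T)}\le1/T$. This event adds at most $2$ to the expected regret.

Suppose that $\Sigma$ is stable, and let $Y=\max_{v\in\Sw}|v\tr\Sigma^{-1/2}g|$. Let $Y'$ be the same maximum over the actions with $v\tr\Sigma^{-1}v\le4d$. The Gaussian maximal inequality gives $\E Y'\le a$, where $a=2\sqrt{2d\log(2N)}$. Since $Y=Y'$ with probability at least $3/4$, Markov's inequality yields $\Prob[Y\le4a]\ge1/2$.

Put $s=\max_v\|\Sigma^{-1/2}v\|_2$. The variable $Y/s$ dominates the absolute value of a standard Gaussian, whose median exceeds $2/3$. Hence $s\le6a$. Moreover, $Y$ is $s$-Lipschitz in $g$, so its standard deviation is at most $s$ by the Gaussian Poincar\'e inequality. A mean and a median differ by at most a standard deviation, and thus
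\[
\E\,h(\Sw,Z)\le\E Y\le10a\le w .
\]

Since the losses are normalized, $\ell_t\tr\Sigma\ell_t\le1$. By Pinsker's inequality, the laws of $Z$ and $Z-\eta\ell_t$ are within $\eta/2$ in total variation. This gives $(q_t-q_{t+1})\tr\ell_t\le\eta$. The right-hand side of \eqref{eq:btl} is then at most $w/\eta+\eta T=2\sqrt{wT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For $0<s\le1/2$ we have $\log\E e^{sZ_i}=-s-\log(1-s)\le s^2$. Hence $\E\,h(\Sw,Z)\le(\log N)/s+sm$, which is at most $3\sqrt{m\log N}$ for $s=\frac12\sqrt{(\log N)/m}$.

For the second term of \eqref{eq:btl} we use Lemma~8 of \citet{NB16}: for every nonnegative $\ell_t$,
\begin{equation}\label{eq:stab}
(q_t-q_{t+1})\tr\ell_t\le\eta\sum_{u\in\Sw}p_t(u)(u\tr\ell_t)^2 .
\end{equation}
Centering does not affect its proof. Indeed, if $u$ is the leader before the update, it is still the leader afterwards once each $Z_i$ is increased by $\eta u_i\ell_{t,i}$. This implies $p_{t+1}(u)\ge e^{-\eta u\tr\ell_t}p_t(u)$, and hence \eqref{eq:stab}. As $0\le u\tr\ell_t\le1$, the first claim follows.

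For the second claim, apply \eqref{eq:btl} and \eqref{eq:stab} to the estimates $\hl_t$. Condition on the past and on $\ell_t$, and drop the index $t$. The counts $K_i$ are truncated geometric variables independent of $V$. They satisfy $\E K_i^2\le2/q_i^2$ and $\E\hl_i=(1-(1-q_i)^M)\ell_i$. Let $P_{ij}=\E[V_iV_j]\le\min\{q_i,q_j\}$. By Cauchy--Schwarz,
\[
\E\sum_up(u)(u\tr\hl)^2=\sum_{i,j}P_{ij}^2\,\E[K_iK_j]\,\ell_i\ell_j\le2\|\ell\|_1^2\le2 .
\]
The estimates do not overestimate the loss of the comparator in expectation. They underestimate the loss of the learner by $\sum_iq_i(1-q_i)^M\ell_i\le1/(eM)$ per round. Summing over the rounds proves the claim.
\end{proof}

With the exact weights $1/q_i$ in place of $K_i$, the last display is at most one. The usual second-order bound for \ewa\ then gives regret $\sqrt{2T\log N}$ under semi-bandit feedback, as stated in Table~\ref{tab:rates}.

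\section{Further Lower Bounds}

\subsection{Online Classification}

Our construction also determines the number of mistakes in the realizable case. In the proof of Proposition~\ref{prop:prediction}, let stage $i$ present its $k$ points once each, with their labels under $x^*$. In the restricted run every prediction has expected loss $1/2$, so the true run has expected loss at least $3n/8$. Conversely, if some action has zero loss, Theorem~\ref{thm:exp} with $\eta=1/2$ bounds the expected loss of \fpl\ by $12\sqrt{m\log N}$. In the range of Theorem~\ref{thm:lower}, the best oracle-efficient mistake bound is therefore of order $\sqrt{m\log N}$. The halving algorithm makes at most $\log_2N$ mistakes.

Next, call an environment $\sigma$-smooth if each point has density at most $1/\sigma$ with respect to a known base measure. For classes of VC dimension $\nu$, the minimax regret is $\sqrt{\nu T}$ up to logarithms of $T$ and $1/\sigma$ \citep{HRS21}. The oracle-efficient algorithm of \citet{HHSY22} has regret $\sigma^{-1/4}\sqrt{\nu T}$ up to logarithms. The extra factor is unavoidable.

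\begin{corollary}
There are universal constants $C,c>0$ with the following property. Let $\sigma\in(0,1]$ and $\nu\ge C\log^3(2/\sigma)\log(8Q\nu/\sigma)$. For every $Q$-call learner, there are a class of VC dimension at most $\nu$ and a $\sigma$-smooth environment such that the expected regret is at least
\[
c\min\bigg\{T,\ \sigma^{-1/4}\sqrt{\frac{\nu T}{\log(2/\sigma)}}\bigg\}.
\]
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:prediction} with $A=1$, $r=\lfloor\log_4(1/\sigma)\rfloor$ and $k=\lfloor\nu/(8r+8)\rfloor$. Then $m\le\nu/\sigma$, so $k\ge36r^2\lambda$ if $C$ is large enough. The VC dimension is at most $\log_2|\X|\le\nu$. Each point has density at most $m/k=4^r\le1/\sigma$ with respect to the uniform measure. Finally, $n=2^rk\ge k/(2\sqrt\sigma)$.
\end{proof}

\subsection{Hardness Without Oracles}

A learner that can read a description of $\Sw$ is not covered by Theorem~\ref{thm:lower}. We now show that a polynomial gap persists for such learners, on sets with rational coordinates.

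\begin{theorem}\label{thm:crypto}
Assume that one-way permutations exist. There are a constant $c>0$ and, for infinitely many $d$, an efficiently samplable distribution of strings, each describing a set $\Sw\subset\mathbb Q^d$ with $|\Sw|\le8d^2$, such that the following hold.
\begin{enumerate}\itemsep0pt
\item Given the description and $\theta\in\mathbb Q^d$, a maximizer of $\theta\tr v$ over $\Sw$ can be found in polynomial time.
\item Let $T=T(d)$ be a polynomial. There are oblivious environments with normalized losses against which every polynomial-time learner that receives the description has expected regret at least $c\min\{T,d^c\sqrt T\}$, on average over the description and for all large $d$.
\end{enumerate}
\end{theorem}

On these sets the regret of \ewa\ is $O(\sqrt{T\log d})$. The proof uses two published results.
\begin{itemize}\itemsep1pt
\item By \citet{GL89}, for even $n$ there are a permutation $f$ of $\{0,1\}^n$ and a sign-valued function $b$, both computable in polynomial time, with the following property. For uniform $x$, no polynomial-time algorithm that receives $f(x)$ has non-negligible correlation with $b(x)$.
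\item There is a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^n\to\cube^D$ with $D=\mathrm{poly}(n)$ such that, given $z\in\cube^D$, all $x$ with $z\tr\mathrm{Enc}(x)\ge D/n$ can be listed in polynomial time. One may concatenate a Reed--Solomon code with a Hadamard code \citep{GS00}.
\end{itemize}

\begin{proof}
Draw $x_{n+1}$ uniformly, and let $x_{j-1}=f(x_j)$ and $b_j=b(x_{j+1})$. Split $d=nD$ coordinates into $n$ blocks. For $j\in[n]$, let $w_j$ equal $\mathrm{Enc}(x_j)$ on block $j$ and zero elsewhere, and let $w_0=0$. Define $\Sw=\Sw_0\cup\dots\cup\Sw_n$, where
\[
\Sw_j=\Big\{\sum_{1\le i<j}b_iw_i+s\,w_j+s'\Big(1-\frac jn\Big)De_p\ :\ s,s'\in\cube,\ p\in[d]\Big\}.
\]
This set has at most $4d(n+1)\le8d^2$ elements. Its description is $x_0$, which determines it because $f$ is a permutation.

\emph{Optimization.} We may assume $\theta\ne0$. Let
\[
F_j=h(\Sw_j,\theta)=\sum_{1\le i<j}b_i\theta\tr w_i+|\theta\tr w_j|+\Big(1-\frac jn\Big)D\|\theta\|_\infty .
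\]
Then $F_j-F_{j-1}\le|\theta\tr w_j|-D\|\theta\|_\infty/n$. So, if the least maximizer $j$ of $F_j$ is positive, we have $|\theta\tr w_j|>D\|\theta\|_\infty/n$.

Let $z$ be block $j$ of $\pm\theta/\|\theta\|_\infty$, with the sign chosen so that $z\tr\mathrm{Enc}(x_j)>D/n$. The vector $z$ is the average of $\mathrm{sign}(z-a\mathbf1)$ over a uniform $a\in[-1,1]$. There are at most $D+1$ such sign vectors, and list decoding one of them produces $x_j$.

The algorithm tries all blocks, signs and thresholds. It keeps a candidate $x$ for block $j$ if the $j$-th iterate of $f$ maps it to $x_0$, which happens only for $x=x_j$. From $x_j$ it computes $x_1,\dots,x_{j-1}$ and lists $\Sw_j$. It returns the best action among these sets and $\Sw_0$.

\emph{Learning.} Let $\tau=\lceil T/n\rceil$, and let $\beta$ be the largest power of two not exceeding $1/(8\sqrt\tau)$. In the $j$-th group of $\tau$ rounds, use $\ell_t=-\xi_tw_j/(2D)$, where the $\xi_t$ are independent signs with mean $\beta b_j$. These losses are normalized. Put $\alpha_t=V_t\tr w_j/(2D)\in[-1,1]$. The expected regret of round $t$ against the action $\sum_{i=1}^nb_iw_i$ is $\beta(\frac12-\E[b_j\alpha_t])$.

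Replace the earlier signs of the $j$-th group by unbiased ones. Since $I(\beta)\le\beta^2$, Pinsker's inequality shows that this changes $\E[b_j\alpha_t]$ by at most $2\sqrt{\tau\beta^2/2}<0.18$. After the replacement, everything the learner sees before round $t$ can be generated in polynomial time from $x_j=f(x_{j+1})$. Choosing $t$ uniformly and returning a sign with mean $\alpha_t$ is therefore an efficient predictor of $b(x_{j+1})$, so its correlation is negligible. For large $n$, the expected regret is thus at least $\beta T/4=\Omega(\min\{T,\sqrt{nT}\})$. The claim follows since $d=\mathrm{poly}(n)$.
\end{proof}

\section{Conclusions and Open Problems}

We have shown that the best worst-case regret of an efficient reduction to linear optimization is $(d\log N)^{1/4}\sqrt T$. This is the geometric mean of the rate $\sqrt{T\log N}$ of exponential weights and the dimension-dependent rate $\sqrt{dT}$. The gap between \fpl\ and \ewa\ is therefore inherent, and no other perturbation, regularizer or efficient use of the oracle can reduce it by more than a constant factor.

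Our results leave two ranges uncovered. Theorem~\ref{thm:lower} does not treat budgets between $N^{c/\log^3m}$ and $dN$, or sets with $\log N$ below a polylogarithm of $m$. Also, Theorem~\ref{thm:crypto} gives an unspecified exponent, and its sets are not combinatorial. It would be interesting to obtain the exponent $1/4$ for explicit combinatorial sets under a standard assumption.

The main question we leave open concerns semi-bandit feedback with losses ranging over all of $[0,1]^d$. There, the cost of exploration exceeds the regret forced by our construction. We do not know whether some decision set separates efficient from unrestricted learners in that setting.

\appendix
\section{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

Write $b=\log(2s)\ge1$. Fix $\theta\in\real^s$ and $x\in[-1,1]^s$ with $I(x)\le R^2$. We first show that the halfspace $G=\{y\in\cube^s:\theta\tr y\ge\theta\tr x\}$ has uniform measure at least
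\[
\epsilon=\frac1{2s}\exp\big(-(R+2\sqrt b)^2\big).
\]

Let $y^+$ maximize $\theta\tr y$ over $\cube^s$, and put $x'=(1-1/s)x+y^+/s$. By convexity, $I(x')\le R^2+\log2\le(R+\sqrt b)^2$. Let $Y$ be a vector of independent signs with mean $x'$. The variable $\theta\tr(y^+-Y)$ is nonnegative and has mean $(1-1/s)\,\theta\tr(y^+-x)$. Markov's inequality gives $\Prob[Y\in G]\ge1/s$; if the mean is zero, this probability is one.

The logarithm of the density of $Y$ with respect to the uniform law is $\Lambda=\sum_c\log(1+x'_cY_c)$. Its $c$-th term has mean $I(x'_c)\ge0$ and is at most $\log2$. Since $u\log^2u\le(u-1)^2$ for $u\ge0$, that term has second moment at most $(x'_c)^2\le2I(x'_c)$. By the one-sided Bernstein inequality,
\[
\Lambda\le I(x')+2\sqrt{I(x')\,b}+b\le(R+2\sqrt b)^2
\]
with probability at least $1-1/(2s)$. So this inequality and $Y\in G$ hold together with probability at least $1/(2s)$. Changing measure shows that $G$ has uniform measure at least $\epsilon$.

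By Sauer's lemma, halfspaces cut out at most $(2^s+1)^{s+1}<e^{3s^2}$ subsets of $\cube^s$. A uniform sample of $\lceil3s^2/\epsilon\rceil$ points misses a given set of measure at least $\epsilon$ with probability at most $e^{-3s^2}$. Hence some such sample $\M$ meets all the sets $G$. This means that $h(\M,\theta)\ge\theta\tr x$ for all $\theta$ and all $x$ with $I(x)\le R^2$, so $\M$ is a mask of radius $R$. Finally, $|\M|\le4s^2/\epsilon$ gives
\[
\log|\M|\le3b+(R+2\sqrt b)^2\le(R+3\sqrt b)^2. \tag*{\qed}
\]

\end{document}
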